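# EXACT TAIL CONDITIONS FOR n-DISCOUNT OPTIMALITY IN FINITE MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A Markov renewal program is a sequential decision problem in which the time between decisions is random; see Jewell [10]. Small interest rates were studied in discrete time by Blackwell [3], Miller and Veinott [12] and Veinott [15], and Denardo [6] carried their theory over to Markov renewal programs. All programs in this paper have finitely many states and decisions.

Let $v^\pi(s)$ be the expected discounted income of a decision procedure $\pi$ at interest rate $s$, and let $v^*(s)$ be its maximum. The procedure is *$n$-discount optimal*, or briefly *$n$-optimal*, if

$$v^*(s)-v^\pi(s)=o(s^n)\qquad\text{as } s\to0+.$$

Denardo showed that a stationary $n$-optimal policy exists if the transition times have finite $(n+2)$nd moments and the income functions have finite $(n+1)$st moments. We determine, for every $n\ge0$, how far this hypothesis can be relaxed.

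Fix the transition probabilities of the embedded chain, which we call the *skeleton*. Fix also a random variable $X\ge0$ with finite mean, and consider all programs with that skeleton whose tails are bounded by that of $X$ in the sense of (3) below. When does every one of them have an $n$-optimal procedure? A skeleton is *steerable* if the solutions of $x=P^\delta x$ depend on the policy $\delta$, where $P^\delta$ is the embedded transition matrix. Any other skeleton is of *recurrent type* if some state with a choice of decisions is recurrent under some policy, and of *transient type* if not. Theorem 2 shows that the following conditions are necessary and sufficient, provided that some state offers a choice.

| Skeleton | Every program has a stationary $n$-optimal policy | Every program has an $n$-optimal procedure |
|---|---|---|
| transient type | $EX^{n+1}<\infty$ | $EX^{n+1}<\infty$ |
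| recurrent type | $EX^{n+2}<\infty$ | $t^{n+2}\Pr\{X>t\}\to0$ |
| steerable | $EX^{n+2}<\infty$ | $EX^{n+2}<\infty$ |

The middle row includes every skeleton that is irreducible under all policies, even the one with a single state. Its two conditions differ, much as those for the strong and weak laws of large numbers do. Between them, an $n$-optimal procedure always exists, but there may be no stationary one. It suffices to act at time $t$ as though the interest rate were about $1/t$.

Theorem 3 counts the changes of decision needed in this intermediate range. Let $\mu(t)=E[X^{n+2};X\le t]$. For any $\omega(t)$ increasing to infinity, $\omega(t)\mu(t)$ changes by time $t$ are enough, whereas in some programs $O(\mu(t))$ changes are not. Thus the moment that Denardo assumes finite measures how often the decision-maker may have to revise a decision. Theorem 4 shows, with no tail condition, that nonstationary procedures gain at most one order of optimality over stationary policies. It also shows that a one-state program can realize this entire gain.

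The closest earlier work is [6]. Its Example 1 uses an oscillating transform, arising from an income function of unbounded variation, and its Example 2 uses two distributions with equal moments. Our examples borrow both devices, but their incomes are lump sums. Weeda [16] treats instantaneous decisions, and Dekker and Hordijk [4] extend the Laurent series method to denumerable state spaces. Recent quantitative work such as [1] concerns discrete time, where stationary policies always suffice. We know of no earlier necessary and sufficient conditions of the above kind. That an optimum may require a nonstationary procedure is known for average cost with infinitely many states; see Fisher and Ross [8].

**2. The model.** The states are $1,\dots,N$, and state $i$ has a finite set $D_i$ of decisions. A *pair* is a couple $(i,k)$ with $k\in D_i$. A *choice state* is a state with at least two decisions, and we assume that there is one. At epoch $t_l$, where $t_0=0$, state $S_l$ is observed and decision $k_l$ is taken. If the pair is $(i,k)$, then $Q_{ij}^k(t)$ is the probability that the next state is $j$ and is reached within time $t$. The expected income that this transition generates within time $t$ is $R_i^k(t)$, a function of bounded variation. Small letters denote Laplace–Stieltjes transforms.

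A *policy* $\delta$ assigns a decision $\delta(i)$ to each state, so policies are stationary and nonrandomized. A *procedure* may randomize and may use the entire history, but it acts only at the epochs. A *timetable* is a procedure that divides the time axis into intervals in advance and uses one policy in each interval. As in [6], we assume that $\sum_jQ_{ij}^k(\infty)=1$ and that no policy has an ergodic chain whose transitions are all instantaneous.

The value of procedure $\pi$ from state $i$ is

$$v_i^\pi(s)=E\sum_{l\ge0}e^{-st_l}\,r_{S_l}^{k_l}(s).\tag{1}$$

For each $s>0$, some policy is *$s$-optimal*: it attains the maximal value $v_i^*(s)$ for all $i$. Moreover, the *gaps*

$$\gamma_i^k(s)=v_i^*(s)-r_i^k(s)-\sum_jq_{ij}^k(s)v_j^*(s)\tag{2}$$

are nonnegative, and they vanish on the pairs that an $s$-optimal policy uses [5], [10]. The *loss* of $\pi$ is $L^\pi(s)=v^*(s)-v^\pi(s)$, and $\pi$ is $n$-optimal if all components of its loss are $o(s^n)$. Since there are finitely many policies, this agrees with definition (31) of [6].

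*Tails.* Let $X\ge0$ have finite mean, and set $G(t)=\Pr\{X>t\}$. A program has *tails of order $G$* if every pair satisfies

$$\sum_j\int_{(t,\infty)}dQ_{ij}^k=O(G(t)),\qquad \int_{(t,2t]}|dR_i^k|=O(tG(t))\qquad(t\to\infty).\tag{3}$$

The second requirement follows from the first if income accrues at a bounded rate, or in a bounded lump at either end of the transition. For an integer $m\ge1$, consider the conditions

$$(\mathrm M_m)\quad EX^m<\infty,\qquad\qquad(\mathrm W_m)\quad t^mG(t)\to0.$$

Clearly $(\mathrm M_{m+1})$ implies $(\mathrm W_{m+1})$, which implies $(\mathrm M_m)$. Under (3) and $(\mathrm M_{n+2})$, the integrals $\int t^{n+2}dQ_{ij}^k$ and $\int t^{n+1}|dR_i^k|$ are finite, which is Denardo's hypothesis.

*Skeletons.* The skeleton consists of the states, the decisions and the numbers $p_{ij}^k=Q_{ij}^k(\infty)$. Let $P^\delta$ be the matrix with entries $p_{ij}^{\delta(i)}$. The skeleton is *unsteerable* if, for every $\delta$,

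$$x=P^\delta x\quad\text{implies}\quad x_i=\sum_jp_{ij}^kx_j\ \text{ for every pair }(i,k).\tag{4}$$

This holds, for instance, when each policy has only one ergodic chain. An unsteerable skeleton is of transient type if every choice state is transient under every policy, and of recurrent type otherwise.

Limits in $s$ are taken as $s\to0+$. The letter $C$ denotes a constant that may change from line to line.

**3. Evaluation of the loss.** For a given procedure and initial state, let

$$u_j^k(s)=E\sum_le^{-st_l}\,1\{S_l=j,\ k_l=k\}$$

be the *discounted count* of pair $(j,k)$. The identity in the next lemma is standard; compare [14].

LEMMA 1. *The expected number of epochs in $[t,t+1]$ is bounded, uniformly in $t$ and in the procedure. Hence $u_j^k(s)\le C/s$ for $s\le1$. For every vector $y$ and initial state $i$,*

$$v_i^\pi(s)-y_i=\sum_{j,k}u_j^k(s)\Big[r_j^k(s)+\sum_hq_{jh}^k(s)y_h-y_j\Big].\tag{5}$$

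PROOF. Set $x_i^0=1$ and $x_i^{l+1}=\max_k\sum_jq_{ij}^k(1)x_j^l$. By induction, $Ee^{-t_l}\le x_i^l$ for every procedure started at $i$. The vectors $x^l$ decrease to a fixed point $x$ of the recursion. Suppose that $\max_ix_i>0$. At a state attaining this maximum, a maximizing decision must be instantaneous and must lead only to such states. This produces an ergodic chain of the excluded kind. So $x=0$, and all components of $x^J$ are at most $\frac12$ for some $J$.

It follows that $x_i^l\le2^{-\lfloor l/J\rfloor}$, so at most $2eJ$ epochs are expected in $[0,1]$. For $[t,t+1]$, condition on the history up to the first epoch in that interval. Finally, (5) is the sum of (1) and the telescoping identity

$$-y_i=\sum_lE\big[e^{-st_{l+1}}y_{S_{l+1}}-e^{-st_l}y_{S_l}\big].\qquad\square$$

Taking $y=v^*(s)$ in (5) gives

$$L_i^\pi(s)=\sum_{j,k}u_j^k(s)\gamma_j^k(s).\tag{6}$$

Discounted counts increase as $s$ decreases. Therefore

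$$\gamma_j^k(s)=o(s^n)\quad\text{if an $n$-optimal procedure uses $(j,k)$ with positive probability.}\tag{7}$$

*Expansions whose last coefficient drifts.* For the rest of this section, fix $m\ge1$, assume (3) and $(\mathrm W_m)$, and set $\mu(t)=E[X^m;X\le t]$. We have $\mu(2t)-\mu(t)\le(2t)^mG(t)$, so that

$$|\mu(xt)-\mu(t)|\le C(1+|\log x|),\qquad \lim_{t\to\infty}[\mu(xt)-\mu(t)]=0\qquad(x>0).\tag{8}$$

Call a continuous function $\psi$ on an interval $(0,s_0]$ *slow* if

$$|\psi(s)-\psi(s')|\le C\,|\mu(1/s)-\mu(1/s')|+\varepsilon(\max(s,s'))\tag{9}$$

for some nondecreasing function $\varepsilon$ with $\varepsilon(0+)=0$. Slow functions form a vector space, which contains every continuous function with a finite limit at $0$. Each slow function is $O(\log(1/s))$. Under $(\mathrm M_m)$, each has a finite limit.

For $d=m-1$ or $d=m$, let $\mathcal C_d$ consist of the functions that for small $s$ have the form $\Pi(s)+s^d\psi(s)$, where $\psi$ is slow and the *polynomial part* $\Pi$ has degree less than $d$. Note that $\mathcal C_m\subset\mathcal C_{m-1}$.

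The class $\mathcal C_{m-1}$ is closed under sums and products, and under reciprocals of members whose limit is not zero. For $m=1$ this is clear, since $(\mathrm M_1)$ holds. For $d=m-1\ge1$, take members $f_j=\Pi_j+s^d\psi_j$ and use

$$f_1f_2=\Pi_1\Pi_2+s^d[\Pi_1(0)\psi_2+\Pi_2(0)\psi_1+o(1)],\qquad \frac1{f_1}=\frac1{\Pi_1}-s^d\Big[\frac{\psi_1}{\Pi_1(0)^2}+o(1)\Big].$$

We write Taylor's formula as

$$e^{-x}=\sum_{j<d}\frac{(-x)^j}{j!}+\frac{(-x)^d}{d!}\,\kappa_d(x),\tag{10}$$

where $\kappa_0(x)=e^{-x}$ and $\kappa_d(x)=d\int_0^1(1-y)^{d-1}e^{-xy}dy$ for $d\ge1$. The function $\kappa_d$ decreases strictly from $1$ to $0$, with $1-\kappa_d(x)\le x$ and $\kappa_d(x)\le C/x$. The next lemma is a version of the classical relation between transforms and truncated moments; see Pitman [13], Feller [7] and Bingham, Goldie and Teugels [2].

LEMMA 2. *Under (3) and $(\mathrm W_m)$, each $q_{ij}^k$ lies in $\mathcal C_m$ and each $r_i^k$ lies in $\mathcal C_{m-1}$.*

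PROOF. Let $(H,d)$ stand for $(Q_{ij}^k,m)$ or $(R_i^k,m-1)$, and set $Z(t)=\int_{[0,t]}y^d\,dH(y)$. For large $t$, the variation of $Z$ on $(t,2t]$ is at most $Ct^mG(t)$, which tends to zero. So the moments of $H$ of order less than $d$ converge absolutely. By (10), it suffices to show that $\psi(s)=\int\kappa_d(st)\,dZ(t)$ is slow.

The bounds on $\kappa_d$ and dominated convergence give

$$|\psi(s)-Z(1/s)|\le C\sum_{j=-\infty}^{\infty}2^{-|j|}\int_{(2^j/s,\,2^{j+1}/s]}|dZ|\longrightarrow0.$$

For large $t<t'$, summing a geometric series inside the expectation gives

$$\begin{aligned}|Z(t')-Z(t)|&\le C\sum_{j\ge0,\ 2^jt<t'}(2^jt)^mG(2^jt)\\&\le2C\,E[\min(X,t')^m;X>t]=2C[\mu(t')-\mu(t)+t'^mG(t')].\end{aligned}$$

These two estimates yield (9). □

In general the drifting coefficient enters a value function at order $s^{m-2}$. The next lemma shows that, for an unsteerable skeleton, it enters the gaps one order later.

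LEMMA 3. *Under (3), (4) and $(\mathrm W_m)$, every gap lies in $\mathcal C_{m-1}$.*

PROOF. Fix a policy $\delta$, with matrices $P$ and $q(s)$ and income vector $r(s)$. Let $P^*$ be the Cesàro limit of the powers of $P$, and let $Q_1=\int t\,dQ(t)$. Define

$$A(s)=[I-q(s)](s^{-1}P^*+I-P^*)=s^{-1}[P-q(s)]P^*+[I-q(s)](I-P^*).$$

By Lemma 2, the entries of $A(s)$ lie in $\mathcal C_{m-1}$. Its limit is $A_0=Q_1P^*+I-P$.

We show that $A_0$ is invertible, arguing as in Lemma 1 of [6]. Suppose $A_0y=0$ and set $x=P^*y$. Then $P^*Q_1x=0$. On each ergodic chain $x$ is constant and the mean transition time is positive, so $x$ vanishes there. Hence $x=P^*x=0$. Now $y=Py$, and so $y=P^*y=0$.

By Cramer's rule, the entries of $y(s)=A(s)^{-1}r(s)$ lie in $\mathcal C_{m-1}$. Since $[I-q(s)]v^\delta(s)=r(s)$, we have $v^\delta=s^{-1}g+h$, with $g=P^*y$ and $h=y-g$. Fix a pair $(i,k)$, and let $\gamma^\delta$ be the right side of (2) with $v^\delta$ in place of $v^*$. As $g=Pg$, condition (4) gives

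$$\gamma^\delta=\sum_js^{-1}(p_{ij}^k-q_{ij}^k)g_j+h_i-r_i^k-\sum_jq_{ij}^kh_j\in\mathcal C_{m-1}.$$

The gap $\gamma_i^k$ is continuous, and at each $s$ it equals one of the finitely many functions $\gamma^\delta$. Two of these with different polynomial parts are unequal throughout some interval $(0,s_0]$. Since that interval is connected, only one polynomial part $\Pi$ is selected there. Thus $\gamma_i^k=\Pi+s^{m-1}\psi$, where $\psi$ is continuous and agrees at each point with one of finitely many slow functions $\psi^\delta$.

Let $s<s'\le s_0$ and put $\sigma_0=s$. If $\sigma_j<s'$, some $\psi^\delta$ agrees with $\psi$ on a sequence decreasing strictly to $\sigma_j$, and hence at $\sigma_j$. Let $\sigma_{j+1}$ be the last point of $[s,s']$ at which it agrees with $\psi$. No $\delta$ is used twice, so $s'$ is reached in a bounded number of steps. Adding the inequalities (9) for these steps shows that $\psi$ is slow. □

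**4. Optimization.** We now prove the sufficient conditions. Given *review dates* $0<\tau_1<\tau_2<\cdots\to\infty$, let $\tau(t)$ be the last one not exceeding $t$, with $\tau(t)=\tau_1$ for $t<\tau_1$. The *tracking timetable* selects a $(1/\tau_j)$-optimal policy for each $j$ and uses it at the epochs $t$ with $\tau(t)=\tau_j$. Letting the interest rate fall slowly is a familiar device; it is used for average criteria by Hordijk and Tijms [9] and by Mertens and Neyman [11]. Part (i) below is Denardo's result.

THEOREM 1. *Let $n\ge0$, and let the program have tails of order $G$.*

(i) *Under $(\mathrm M_{n+2})$, some policy is $n$-optimal.*

(ii) *If the skeleton is of transient type, the same is true under $(\mathrm M_{n+1})$.*

(iii) *Suppose that the skeleton is unsteerable and that $(\mathrm W_{n+2})$ holds. Let $\mu(t)=E[X^{n+2};X\le t]$. A tracking timetable is $n$-optimal whenever $\tau_1$ is large enough and $\mu(t)-\mu(\tau(t))\to0$. In particular, one may take $\tau_{j+1}=2\tau_j$.*

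PROOF. Choose a policy $\delta$ that is $s$-optimal along some sequence $s\to0$.

For (i), Theorem 1 of [6] states that every policy has an expansion $\sum_{j=-1}^ns^jV_j+o(s^n)$. For any policy $\eta$, each component of $v^\delta-v^\eta$ is nonnegative along our sequence. So its first nonzero coefficient, if it has one, is positive. Hence $\delta$ is $n$-optimal.

For (ii), apply Lemma 3 with $m=n+1$. Slow functions converge, so each gap is a polynomial of degree at most $n$ plus $o(s^n)$. The gaps of the pairs used by $\delta$ vanish along a sequence and are therefore $o(s^n)$. They vanish identically except at choice states. The expected number of visits to choice states is finite, so (6) gives $L^\delta(s)=o(s^n)$.

For (iii), apply Lemma 3 with $m=n+2$. A gap whose polynomial part is not zero is positive for all small $s$. Hence there is an $s_0$ such that, for $s\le s_0$, an $s$-optimal policy uses only pairs whose gaps have the form $s^{n+1}\psi(s)$, with $\psi$ satisfying (9) on $(0,s_0]$. Take $\tau_1\ge1/s_0$. The pair used at an epoch $t$ then has $\psi(1/\tau(t))=0$. By (9), its gap at any $s\le s_0$ is at most $s^{n+1}\Psi(s,t)$, where

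$$\Psi(s,t)=C|\mu(1/s)-\mu(t)|+C|\mu(t)-\mu(\tau(t))|+\varepsilon(s)+\varepsilon(1/\tau(t)).$$

The epochs in $[0,1]$ contribute $O(s^{n+1}\log(1/s))$ to (6). For each integer $j$, Lemma 1 shows that at most $C2^j/s$ epochs $t>1$ are expected to satisfy $2^j<st\le2^{j+1}$. Consequently

$$s^{-n}L_i^\pi(s)\le o(1)+C\sum_{j=-\infty}^\infty2^j\exp(-2^j)\sup_{2^j<st\le2^{j+1}}\Psi(s,t).$$

By (8), the $j$th supremum is at most $C(1+|j|)$ and tends to zero with $s$. The sum tends to zero by dominated convergence. □

**5. Examples and lower bounds.** Each example uses just two transition-time distributions, which are supplied by the next lemma.

LEMMA 4. *Let $m\ge2$. Let $Z$ be right-continuous, zero on $[0,1]$ but not identically zero, and of locally bounded variation with $\int t^{-1}|dZ(t)|<\infty$. Set*

$$\phi(s)=\int\kappa_m(st)\,dZ(t)=\int_0^\infty Z(x/s)\,|\kappa_m'(x)|\,dx.\tag{11}$$

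*There are distributions $F$ and $B$ on $(0,\infty)$, with finite $(m-1)$st moments and with tails $O\big(\int_{(t,\infty)}y^{-m}|dZ(y)|\big)$, such that for some $c>0$*

$$a(s):=\frac{f(s)-b(s)}{1-b(s)}=[c+o(1)]\,s^{m-1}[\phi(s)+O(s)].\tag{12}$$

PROOF. The two integrals in (11) agree by Fubini's theorem. Let $\nu$ be the signed measure that equals $t^{-m}dZ(t)$ on $(1,\infty)$ and has a polynomial density on $(0,1]$. The moments of orders $0,\dots,m$ of such a density can be prescribed freely. Prescribe them so that $\int t^j\,d\nu=0$ for $0\le j<m$ and $\int_{(0,1]}t^m\,d\nu=0$. By (10), the transform of $(-1)^m\nu$ is $s^m[\phi(s)+O(s)]/m!$.

The positive and negative parts of $(-1)^m\nu$ have equal mass. Normalize them to obtain $F$ and $B$. Since $B$ has a finite positive mean, (12) follows. □

*Two oscillating functions.* Suppose $(\mathrm M_m)$ fails, which forces $m\ge2$. We choose $Z$ in one of two ways.

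(a) If $(\mathrm W_m)$ fails, take dates with $T_1>1$, $T_{j+1}\ge2^jT_j$ and $\inf_jT_j^mG(T_j)>0$. Let $Z=0$ before $T_1$ and $Z=(-1)^j$ on $[T_j,T_{j+1})$. If $T_j$ is the first date after $t$, the tail integral in Lemma 4 is at most $4T_j^{-m}\le CG(T_j)\le CG(t)$. Since $|\kappa_m'|$ is a probability density, bounded convergence in (11) gives

$$(-1)^j\phi(x/T_j)\to2\kappa_m(x)-1\qquad(x>0).\tag{13}$$

(b) If $(\mathrm W_m)$ holds, then $\mu(t)=E[X^m;X\le t]$ tends to infinity, and its jumps tend to zero by (8). Let $z$ be the function of period $1$ that equals $x^2(1-x)\sin(1/x)$ on $(0,1]$. It is Lipschitz and changes sign infinitely often in each period. Let $Z(t)=z(\mu(t)-\mu(1))$ for $t\ge1$, and $Z=0$ earlier. Then $|dZ|\le C\,d\mu$. Hence $\int t^{-1}|dZ|\le C\,EX^{m-1}<\infty$, and the tail integral is at most $CG(t)$. By (8) and (11),

$$\phi(s)=z(\mu(1/s)-\mu(1))+o(1).\tag{14}$$

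In both cases $F$ and $B$ have tails $O(G)$, the function $\phi$ is bounded, and

$$a(s)=s^{m-1}[c\phi(s)+o(1)],\qquad\liminf\phi(s)<0<\limsup\phi(s).\tag{15}$$

*Test programs.* Given a skeleton, select a policy $\delta$, a state $i$ and a decision $k\ne\delta(i)$. Let $\eta$ be the policy that takes $k$ at $i$ and agrees with $\delta$ elsewhere. Designate one pair used by $\delta$ or $\eta$ as *marked*.

Transition times are independent of destinations. They have distribution $F$ for the marked pair and $B$ for all others. Every pair used by $\delta$ or $\eta$ pays $1$ at once. All other pairs are *penalized* and pay $-\Lambda$ at once. This program has tails of order $G$.

Let $w(s)=1/(1-b(s))$. Taking all components of $y$ equal to $w(s)$ in (5) gives

$$v_j^\pi(s)=w(s)+a(s)u_{\rm mark}(s)-(\Lambda+1)u_{\rm pen}(s),\tag{16}$$

where $u_{\rm mark}$ and $u_{\rm pen}$ are the discounted counts of the marked and the penalized pairs. Since $a(s)=O(s)$, it follows that $|v_j^*(s)-w(s)|\le C_0$ for $s\le1$, with $C_0$ independent of $\Lambda\ge0$. Take $\Lambda=2C_0$. Every penalized pair then has gap at least $1$. For $n\ge0$, no $n$-optimal procedure uses such a pair, by (7). Also, for each $s\le1$, either $\delta$ or $\eta$ is $s$-optimal.

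Let $\rho^\delta(s)$ and $\rho^\eta(s)$ be the discounted numbers of visits to $i$, starting from $i$, under these two policies. Both are at least $1$. Set

$$\alpha(s)=1+\sum_jq_{ij}^k(s)v_j^\delta(s)-v_i^\delta(s).$$

By (5), each component of $v^\eta-v^\delta$ is a nonnegative multiple of $\alpha$, and $v_i^\eta-v_i^\delta=\rho^\eta\alpha$. So $\delta$ is $s$-optimal when $\alpha(s)\le0$, and $\eta$ is when $\alpha(s)\ge0$. Write $\alpha^\pm=\max(\pm\alpha,0)$. Equations (2) and (6) now give, for $s\le1$,

$$\gamma_i^k=\alpha^-,\qquad L_i^\delta=\rho^\eta\alpha^+,\qquad\gamma_i^{\delta(i)}=(\rho^\eta/\rho^\delta)\,\alpha^+.\tag{17}$$

LEMMA 5. *Let $n\ge0$. If $\liminf s^{-n}\alpha(s)<0<\limsup s^{-n}\alpha(s)$, the test program has no $n$-optimal procedure.*

PROOF. By (7) and (17), such a procedure could not use $(i,k)$. It would therefore coincide with $\delta$ almost surely. But $L_i^\delta\ge\alpha^+$, which is not $o(s^n)$. □

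EXAMPLE 1. (Any skeleton; $(\mathrm M_{n+1})$ fails; no procedure is $n$-optimal.) Take $m=n+1$, select any $\delta$, $i$ and $k\neq\delta(i)$, and mark $(i,k)$. All components of $v^\delta$ equal $w$, so $\alpha=a$. Now apply (15) and Lemma 5. □

EXAMPLE 2. (Steerable skeleton; $(\mathrm M_{n+2})$ fails; no procedure is $n$-optimal.) Take $m=n+2$. The solutions of $x=P^\delta x$ are spanned by the vectors of absorption probabilities into the ergodic chains of $\delta$. Since (4) fails, there are a policy $\delta$, an ergodic chain of $\delta$ with absorption probabilities $x_j$, and a pair $(i,k)$ such that

$$\beta=\sum_jp_{ij}^kx_j-x_i\ne0.$$

Necessarily $k\ne\delta(i)$. Mark $(h,\delta(h))$ for some state $h$ of this chain.

Under $\delta$, the discounted number of visits to $h$ from $j$ is the transform of the first passage time, divided by one minus the transform of the return time. It therefore equals $s^{-1}[\lambda x_j+o(1)]$, where $1/\lambda$ is the mean return time. By (15) and (16),

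$$\alpha(s)=s^{-1}a(s)[\lambda\beta+o(1)]=s^n[c\lambda\beta\,\phi(s)+o(1)],$$

and Lemma 5 applies. □

*Skeletons of recurrent type.* Suppose that the skeleton is of recurrent type and that $(\mathrm M_{n+2})$ fails. Take $m=n+2$. Select $\delta$ and a choice state $i$ that is recurrent under $\delta$. Select $k\ne\delta(i)$ and mark $(i,k)$, so that $\alpha=a$.

State $i$ is also recurrent under $\eta$. Otherwise every ergodic chain of $\eta$ would be one of $\delta$, and $\delta$ would have a further chain containing $i$. The null spaces of $I-P^\delta$ and $I-P^\eta$ would then differ in dimension, contrary to (4). It follows that $\rho^\eta/\rho^\delta$ has a finite positive limit.

Start an $n$-optimal procedure at $i$. Let $u_0$ and $u_1$ be its discounted counts of $(i,\delta(i))$ and $(i,k)$. By (6), (15), (17) and Lemma 1,

$$s\,u_0(s)\phi^+(s)+s\,u_1(s)\phi^-(s)\to0.\tag{18}$$

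Let $0=\theta_0<\theta_1<\cdots$ be the times of its visits to $i$. Away from $i$ the procedure follows $\delta$. So $E\theta_l\le l\ell$, where $\ell$ is the larger of the mean return times under $\delta$ and $\eta$. Jensen's inequality gives

$$u_0(s)+u_1(s)\ge\sum_{l\ge0}e^{-sl\ell}\ge1/(s\ell).\tag{19}$$

EXAMPLE 3. (Recurrent type; $(\mathrm M_{n+2})$ fails; no policy is $n$-optimal.) Use the program just described. An $n$-optimal policy would be $\delta$ or $\eta$. For either of them, one of $u_0,u_1$ is zero and the other is at least $1/(s\ell)$. By (15), this contradicts (18). □

The same reasoning excludes every procedure for which $su_0(s)$ and $su_1(s)$ converge. In particular, stationary randomization does not help.

EXAMPLE 4. (Recurrent type; $(\mathrm W_{n+2})$ fails; no procedure is $n$-optimal.) Use the same program, now built from choice (a). Take $x_1<x_2$ with $\kappa_m(x_1)>\frac12>\kappa_m(x_2)$. As $j\to\infty$ through even values, (13) and (18) give

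$$u_0(x_2/T_j)\le u_0(x_1/T_j)=o(T_j),\qquad u_1(x_2/T_j)=o(T_j).$$

This contradicts (19) at $s=x_2/T_j$. □

THEOREM 2. *Fix $n\ge0$, a skeleton with at least one choice state, and the tail $G$ of a nonnegative random variable with finite mean. Consider all programs that have this skeleton and tails of order $G$.*

(i) *For transient type, all have an $n$-optimal policy iff all have an $n$-optimal procedure iff $(\mathrm M_{n+1})$ holds.*

(ii) *For recurrent type, all have an $n$-optimal policy iff $(\mathrm M_{n+2})$ holds. All have an $n$-optimal procedure iff $(\mathrm W_{n+2})$ holds, and then all have an $n$-optimal timetable.*

(iii) *For a steerable skeleton, all have an $n$-optimal policy iff all have an $n$-optimal procedure iff $(\mathrm M_{n+2})$ holds.*

PROOF. Theorem 1 gives sufficiency. Necessity follows from Example 1 for (i), from Examples 3 and 4 for (ii), and from Example 2 for (iii). □

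*The number of changes.* A *change* occurs at an epoch if the decision taken differs from the one taken at the preceding visit to the same state. Let $K(t)$ be the number of changes in $[0,t]$.

THEOREM 3. *Fix $n\ge0$ and a skeleton of recurrent type. Suppose that $(\mathrm W_{n+2})$ holds and $(\mathrm M_{n+2})$ fails, and let $\mu(t)=E[X^{n+2};X\le t]$. Consider the programs with this skeleton and tails of order $G$.*

(i) *For every such program and every positive nondecreasing $\omega$ with $\omega(t)\to\infty$, some $n$-optimal timetable has $K(t)\le\omega(t)\mu(t)$ for all $t$.*

(ii) *There are such a program and an initial state for which every $n$-optimal procedure has $EK(t)/\mu(t)\to\infty$.*

PROOF. For (i), take $\tau_1$ large and set

$$\tau_{j+1}=\min\{t:\mu(t)\ge\mu(\tau_j)+N/\omega(\tau_j)\}.$$

If $\tau_j\le t$, then $N(j-1)\le\omega(t)\mu(t)$. Hence $\tau_j\to\infty$, and it follows that $\mu(t)-\mu(\tau(t))\to0$. The tracking timetable is $n$-optimal by Theorem 1. Each review date after the first causes at most one change per state, which proves the bound.

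For (ii), use the program of Example 3, now built from choice (b), and start an $n$-optimal procedure at $i$. Fix an integer $J\ge1$. Choose $0<y_1<\cdots<y_{2J}<1$ at which $z$ is alternately positive and negative, and continue the sequence by $y_{l+2J}=y_l+1$. Let

$$T_l=\min\{t:\mu(t)-\mu(1)\ge y_l\}.$$

Then $\mu(T_l)-\mu(1)=y_l+o(1)$. Thus (14) gives $\phi(1/T_l)=z(y_l)+o(1)$, and (8) gives $T_l/T_{l-1}\to\infty$. Call $k$ the *right* decision for index $l$ if $z(y_l)>0$, and call $\delta(i)$ right otherwise.

Let $Y_l$ count the visits to $i$ in $[0,T_l]$ that either occur by time $T_{l-1}$ or receive a decision that is not right. Lemma 1 and (18), applied at $s=1/T_l$, give $EY_l=o(T_l)$. Let $U_l$ count all visits to $i$ in $[0,T_l]$. For any $\epsilon>0$, Markov's inequality gives

$$\Pr\{U_l=Y_l\}\le\Pr\{\theta_{\lfloor\epsilon T_l\rfloor}>T_l\}+\Pr\{Y_l>\epsilon T_l\}\le\epsilon\ell+o(1).$$

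So, with probability tending to $1$, the right decision is taken at $i$ at some time in $(T_{l-1},T_l]$.

The right decisions alternate. Hence a change occurs in $(T_{2l-2},T_{2l}]$ with probability tending to $1$, and $EK(T_{2l})\ge(1-o(1))l$. For $T_{2l}\le t<T_{2l+2}$ we have $\mu(t)=l/J+O(1)$. Therefore $\liminf EK(t)/\mu(t)\ge J$. Since $J$ is arbitrary, (ii) follows. □

To illustrate, take $n=0$ and $G(t)=1/(t^2\log t)$ for large $t$. Every unichain program with tails of this order has a timetable whose loss tends to zero, although the transition times may have infinite variance. Here $\mu(t)\sim2\log\log t$. So slightly more than order $\log\log t$ changes always suffice, while $O(\log\log t)$ changes may not.

**6. The largest advantage of a nonstationary procedure.** We now drop (3) and ask by how much a procedure can outdo all policies.

THEOREM 4. *Let $n\ge0$.*

(i) *A program that has an $n$-optimal procedure has an $(n-1)$-optimal policy.*

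(ii) *Let $\epsilon(s)$ be any positive function tending to zero. There is a program with one state, two decisions, unit lump-sum incomes and finite $(n+1)$st moments of the transition times, in which a timetable is $n$-optimal while each policy $\xi$ has*

$$\limsup\frac{L^\xi(s)}{\epsilon(s)\,s^{n-1}}=\infty.$$

PROOF. For (i), let $\delta(i)$ be a decision that the procedure takes first, with positive probability, when it starts at $i$. The gaps of these pairs are $o(s^n)$ by (7). Lemma 1 and (6) give $L^\delta(s)=o(s^{n-1})$.

For (ii), take $m=n+2$ and $\tau_1=1$. Given $\tau_j$, set $\beta_j=2^{-j}/\tau_j$ and choose $T_j>\tau_j$ so large that

$$\beta_jT_j\ge j,\qquad T_j\ge\sum_{l<j}T_l^2,\qquad\epsilon(1/T_j)\le\beta_j/j.$$

Then set $\tau_{j+1}=2T_j^2$. Let $Z=(-1)^j\beta_jT_j$ on $[T_j,2T_j)$, and $Z=0$ elsewhere. Lemma 4 applies, since $\sum\beta_j<\infty$. It gives

$$\phi(s)=\sum_j(-1)^j\beta_jT_j\,\chi(sT_j),\qquad\text{where}\quad0<\chi(x)=\kappa_m(x)-\kappa_m(2x)\le C\min(x,1/x).$$

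Let policy $\delta$ use the transition-time distribution $B$ and policy $\eta$ use $F$, with each decision paying $1$. Formulas (17) hold with $\alpha=a$, because boundedness of $\phi$ was needed there only for penalized pairs. Also $L^\eta=\rho^\eta a^-$, and both $s\rho^\delta$ and $s\rho^\eta$ have finite positive limits.

At $s=1/T_j$, the terms of $\phi$ other than the $j$th have total size at most

$$C\sum_{l<j}T_l^2/T_j+C\sum_{l>j}\beta_lT_j\le C.$$

Thus $(-1)^j\phi(1/T_j)\sim\chi(1)\beta_jT_j$. By (12), the loss at this $s$ is at least a positive constant times $\beta_js^{n-1}\ge j\epsilon(s)s^{n-1}$. This holds for $\delta$ when $j$ is large and even, and for $\eta$ when $j$ is large and odd, which proves the assertion about policies.

Let the timetable $\pi$ use $\eta$ on $[\tau_j,\tau_{j+1})$ for even $j$, and $\delta$ at all other times. Let $u_0$ and $u_1$ be its discounted counts of the decisions of $\delta$ and $\eta$. By (6), (12) and (17),

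$$s^{-n}L^\pi(s)\le C[su_0(s)\phi^+(s)+su_1(s)\phi^-(s)]+o(1).$$

Now $\phi^+$ is at most the sum of the even terms of $\phi$. For each even $j$, the decision of $\delta$ is not used in $[\tau_j,\tau_{j+1})$, so Lemma 1 gives $su_0(s)\le C(s\tau_j+e^{-s\tau_{j+1}})$ for $s\le1$. The odd terms bound $\phi^-$ and $su_1$ in the same way. Hence

$$s^{-n}L^\pi(s)\le C\sum_j\beta_jT_j\,\chi(sT_j)\big(s\tau_j+e^{-s\tau_{j+1}}\big)+o(1).$$

Each term tends to zero with $s$. The two bounds on $\chi$ show that the $j$th term is at most $C\beta_j(\tau_j+T_j^2/\tau_{j+1})\le C2^{-j}$. By dominated convergence, $\pi$ is $n$-optimal. □
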